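# Convergence to the Power Watershed: A Short Proof by Translation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Couprie, Grady, Najman, and Talbot introduced the power watershed as the limit, when $p\to\infty$, of the seeded minimizers of $\sum w_{ij}^p|x_i-x_j|^q$. Their main theorem asserts that, for $q>1$, a variant of Kruskal's algorithm computes this limit. We give a short and complete proof for every real $q>1$ and every finite graph in which each node is linked to a seed by edges of positive weight. The minimizer is compared with a translate of itself, chosen so that the dominant terms of the energy cancel exactly. Compactness and strict convexity then finish the argument. Under the same assumptions, we obtain an error bound with the best possible exponential rate. We also show that thresholding the limit always gives a maximum spanning forest cut, whereas thresholding before the limit may fail to do so, even if all maxima of the weights are seeded.

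**Index Terms**—Combinatorial optimization, image segmentation, power watershed, random walker, optimal spanning forests, lexicographic minimization.

## 1 Introduction

Several methods of seeded segmentation minimize an energy with two exponents, $p$ on the edge weights and $q$ on the differences between neighboring nodes [1], [2]. The choices $q=1$ and $q=2$ give graph cuts and the random walker. Couprie et al. [1] proposed to let $p$ tend to infinity with $q$ fixed, and they gave an algorithm for this regime which visits the edges once, from heaviest to lightest. Their framework rests on [1, Theorem 3], which states that for $q>1$ the minimizers converge to the output of that algorithm.

The difficulty in proving this is that a minimizer satisfies the constraints coming from the heavy edges only approximately. The resulting error is multiplied by a large weight, so it could outweigh everything that the light edges contribute. We avoid estimating this error by using a competitor which has exactly the same error.

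Throughout, the graph is finite and every node is linked to a seed by edges of positive weight. Our contributions are the following.

1. We prove the convergence theorem for all $q>1$, with no restriction on plateaus or on the position of the seeds (Theorem 1). A single inequality is satisfied by the limit points of the minimizers and by the output of the algorithm, and it has at most one solution. The whole proof consists of Properties 1–3 and uses no result from the literature.
2. The same inequality gives the link with maximum spanning forests for $q\ge1$ (Theorem 2). A five-node example shows that, for $q>1$, [1, Theorem 1] needs a further hypothesis if the threshold is taken before the limit.
3. For $q>1$, we bound the distance to the limit and show that the exponential rate in the bound is optimal (Theorem 3).

We begin with a review of the earlier arguments.

## 2 A Short Review of Earlier Arguments

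### 2.1 Recursion on the Plateaus

The argument of [1] normalizes the weights by the largest one and discards the terms whose coefficients tend to zero. It then contracts or solves the heaviest plateau and repeats. This identifies the correct limit. However, the repetition replaces an approximate constraint by an exact one, and the separation of the weights does not justify this step. For example, consider
$$u^2+2^{-p}\cdot 2(1-uv)+8^{-p}\,v,\qquad (u,v)\in[0,1]^2 .$$
Minimizing the three terms one after the other gives $(0,0)$. Yet for fixed $v$ the best $u$ is $2^{-p}v$, which leaves $8^{-p}v-4^{-p}v^2$ plus a constant. The true minimizer is therefore $(2^{-p},1)$, and it tends to $(0,1)$. A complete proof has to use the form of the graph energy.

### 2.2 Γ-Convergence

The closest earlier work is that of Najman [3], who revisited the theorem in order to give a formal proof, by means of Γ-convergence and a notion of scale. That paper also extends the framework to other energies, and applications are surveyed in [4]. The description of the limit by nested minimization belongs to this line of work, and Definition 1 below is a form of it. Our proof needs neither Γ-limits nor an induction over the scales. We describe [3] from its abstract and from memory, so this comparison concerns the tools used and not the individual steps.

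### 2.3 Spanning Forests

For $q=1$, Allène et al. [5] showed that minimum cuts become maximum spanning forest cuts when the weights are raised to a large power. For $q=2$, Fita Sanmartín et al. [6] used the matrix tree theorem to write the minimizer as a ratio of weighted counts of forests. In the limit, only the maximum forests are counted. Akl et al. [7] recently built on this description to train networks at finite $p$. The forest formula is specific to the quadratic energy.

### 2.4 Penalty Methods

Translating a minimizer by a fixed vector which leaves the dominant terms unchanged is a known device for identifying the limits of barrier and penalty trajectories. We recall it from McLinden [8] and from Cominetti and San Martín [9], and we claim only its application to the present problem.

## 3 The Energy Minimization Framework

### 3.1 A Review of the Model

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges, and weights $w_{ij}\ge0$. Let $F$ and $B$ be disjoint nonempty sets of nodes, called *seeds*. A *potential* is a vector $x\in\mathbb R^V$ equal to $1$ on $F$ and to $0$ on $B$. For $p,q>0$, we minimize
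$$E_{p,q}(x)=\sum_{e_{ij}\in E}w_{ij}^p\,|x_i-x_j|^q \tag{1}$$
over all potentials. This covers unary terms, which are edges to two auxiliary seeds [1, (17)]. We make one standing assumption:

**(A)** Every node is linked to a seed by a path of edges of positive weight.

Without (A), a constant could be added to $x$ on an unseeded component at no cost, so "the minimizer" would have no meaning.

A *level* is a positive number which occurs as a weight. Grouping the edges by level gives
$$E_{p,q}(x)=\sum_\lambda \lambda^p\,Q_\lambda(x),\qquad Q_\lambda(x)=\sum_{w_{ij}=\lambda}|x_i-x_j|^q . \tag{2}$$

Clipping a potential to $[0,1]$ increases no difference $|x_i-x_j|$. If the set $\{x>1\}$ or $\{x<0\}$ is nonempty, then by (A) an edge of positive weight leaves it, and clipping strictly decreases the difference on that edge. Hence minimizers exist, and they all lie in the compact set $[0,1]^V$. We write $x^{(p)}$ for any minimizer. A *limit point* is the limit of $x^{(p_k)}$ along some sequence $p_k\to\infty$.

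### 3.2 Optimality Level by Level

**Definition 1.** *A $\lambda$-shift is a vector $h\in\mathbb R^V$ which vanishes on the seeds and satisfies $h_i=h_j$ on every edge heavier than $\lambda$. A potential $x$ is* levelwise optimal *if*
$$Q_\lambda(x)\le Q_\lambda(x+h)\quad\text{for every level $\lambda$ and every $\lambda$-shift $h$.} \tag{3}$$

**Property 1.** *Every limit point is levelwise optimal.*

**Proof.** Let $h$ be a $\lambda$-shift. In the inequality $E_{p,q}(x^{(p)})\le E_{p,q}(x^{(p)}+h)$, the terms of level greater than $\lambda$ are identical on the two sides. Cancel them, drop the terms of lower level on the left, and divide by $\lambda^p$:
$$Q_\lambda(x^{(p)})\le Q_\lambda(x^{(p)}+h)+\sum_{\mu<\lambda}\Big(\frac{\mu}{\lambda}\Big)^pQ_\mu(x^{(p)}+h).$$
The last sum tends to zero because $x^{(p)}$ is bounded. Taking the limit along $p_k$ gives (3). □

**Property 2.** *If $q>1$, at most one potential is levelwise optimal.*

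**Proof.** Suppose that $x\ne y$ are both levelwise optimal, and put $h=(y-x)/2$. This vector is nonzero and vanishes on the seeds, so by (A) some edge of positive weight has $h_i\neq h_j$. Let $\lambda$ be the largest weight of such an edge. Then $h$ and $-h$ are $\lambda$-shifts. Applying (3) to $x+h$ and to $y-h$ gives
$$Q_\lambda(x)+Q_\lambda(y)\le 2\,Q_\lambda\Big(\frac{x+y}{2}\Big).$$
But $t\mapsto|t|^q$ is strictly convex, and $x_i-x_j\ne y_i-y_j$ on some edge of weight $\lambda$. So the left side is strictly larger than the right, a contradiction. □

## 4 Algorithm for the Case $q$ Finite, $p\to\infty$

We now restate the algorithm of [1]. It works on a current graph, in which some sets of nodes have been merged. A *plateau* is a connected component of the subgraph formed by the edges of one given weight in the current graph.

> **Algorithm 1** (power watershed [1]).
> Initially, the seeds have known values and all other nodes are unknown. While an unknown node remains, take an unprocessed plateau $P$ of largest weight and process it as follows.
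>
> - If $P$ contains a known node, give its unknown nodes values which minimize $\sum_{e_{ij}\in P}|x_i-x_j|^q$, the known values being fixed. These nodes become known.
> - Otherwise, merge the nodes of $P$ into one unknown node. They will all receive the value eventually given to it.
>
> Return the resulting potential $\bar x$.

The two ends of a processed edge are either both known or merged together. By (A), the algorithm therefore stops before reaching any edge of weight zero. Letting it run through all the remaining levels changes no value, and we assume below that it does so.

### 4.1 Justification of the Algorithm

**Property 3.** *Every output $\bar x$ of Algorithm 1 is levelwise optimal.*

**Proof.** Let $h$ be a $\lambda$-shift, and consider the moment at which exactly the edges heavier than $\lambda$ have been processed. These edges connect each merged node internally, and they link each known node to a seed. Hence $h$ is constant on each merged node and zero on each known node.

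The plateaus of weight $\lambda$ are disjoint in the current graph, and $Q_\lambda$ is the sum of their contributions. On a plateau with a known node, $\bar x+h$ is one of the candidates in the minimization that $\bar x$ solves. On any other plateau, $\bar x$ is constant and contributes zero. Summing over the plateaus gives (3). □

**Theorem 1** ([1, Theorem 3]). *Assume (A) and let $q>1$. Then $x^{(p)}\to\bar x$ as $p\to\infty$.*

**Proof.** By Properties 1, 2, and 3, every limit point equals $\bar x$. Since $x^{(p)}$ stays in a compact set, it converges to $\bar x$. □

The multilabel method of [1] solves one two-label problem for each label, so the theorem applies to each of its potentials.

## 5 Further Results

The proof of Theorem 1 is now complete. This section draws further consequences from (3), still under (A).

Let $\rho<1$ be the largest ratio $\mu/\lambda$ of two levels $\mu<\lambda$, with $\rho=0$ if there is only one level. For a nonempty set $S$ of unseeded nodes, let $\partial S$ be the set of edges $e_{ij}$ with $i\in S$ and $j\notin S$, and let $\partial^*S$ be the set of heaviest edges in $\partial S$. By (A), their common weight $\lambda$ is positive. Every multiple of the indicator vector $\mathbf 1_S$ is a $\lambda$-shift, and $\partial^*S$ is exactly the set of edges of weight $\lambda$ that it can affect.

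### 5.1 Convergence of the Energy

Let $w_M$ be the top level. Any difference of two potentials is a $w_M$-shift, so Property 3 gives $Q_{w_M}(\bar x)\le Q_{w_M}(x^{(p)})$. Thus, for every $q>0$,
$$0\le\frac{E_{p,q}(\bar x)-E_{p,q}(x^{(p)})}{w_M^p}\le\rho^p\sum_{\mu<w_M}Q_\mu(\bar x)\longrightarrow0 .$$
This is [1, Theorem 2].

### 5.2 Maximum Spanning Forest Cuts

The *segmentation* of a potential $x$ is given by $s_i=1$ if $x_i\ge\frac12$ and $s_i=0$ otherwise. Its *cut* is the set of edges with $s_i\ne s_j$. A *maximum spanning forest* (MSF) has the largest total weight among the spanning forests in which each tree contains exactly one seed. Giving each node the label of the seed in its tree defines an *MSF cut*.

**Theorem 2.** *Assume (A). The cut of $x$ is an MSF cut in each of the following cases:*

1. *$q\ge1$, and $x$ is a limit point or an output of Algorithm 1;*
2. *$q=1$, $x=x^{(p)}$, and $m\rho^p<1$;*
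3. *$q>1$, no node has $\bar x_i=\frac12$, and $x=x^{(p)}$ with $p$ large enough.*

**Proof.** Case 3 follows from case 1 and Theorem 1, since $x^{(p)}$ and $\bar x$ eventually have the same segmentation. For cases 1 and 2, we first claim that if $s$ is constant on a nonempty unseeded set $S$, then some edge of $\partial^*S$ is not cut.

Suppose that all these edges are cut, and let $\lambda$ be their weight. Say $s=1$ on $S$, so that $x_i>x_j$ on every edge of $\partial^*S$. For small $t>0$, subtracting $t\mathbf 1_S$ from $x$ decreases $|x_i-x_j|$ by $t$ on each of these edges. In case 1, this contradicts (3). In case 2, the energy changes by at most $-t\lambda^p+mt(\rho\lambda)^p<0$, which contradicts minimality. If $s=0$ on $S$, add $t\mathbf 1_S$ instead. This proves the claim.

We conclude by the usual exchange argument. Choose an MSF $T$ with as few cut edges as possible, and root its trees at their seeds. If $T$ has a cut edge, take a deepest one $e$, and let $S$ be the set of nodes below it. Then $S$ is unseeded, $s$ is constant on $S$, and $e\in\partial S$. Replacing $e$ by an uncut edge of $\partial^*S$ gives an MSF with fewer cut edges, a contradiction. So $s$ is constant on each tree of $T$, and it is the labeling defined by $T$. □

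The result for the output of the algorithm is [1, Property 2], and case 2 is essentially due to [5]. In [1, Theorem 1], it is asserted that the cut "when $p\to\infty$" is an MSF cut for $q\ge1$, provided that every maximum of $w$ contains a seed. Here a maximum is a connected subgraph of constant weight whose adjacent edges are all lighter.

If the limit is taken before the threshold, case 1 proves this assertion without the hypothesis on the maxima. If the threshold is taken first, as in the discussion of [1, Fig. 2], the assertion is false for every $q>1$, as the next example shows.

**Example 1.** Take $F=\{f,f'\}$, $B=\{b\}$, and two unseeded nodes $u,v$, with five edges:
$$w_{uf}=w_{ub}=3,\qquad w_{uv}=2,\qquad w_{uf'}=w_{vb}=1 .$$
The only maximum consists of the two edges of weight $3$, and it contains seeds. Every MSF has weight $5$ and contains the edge $e_{uv}$.

Let $q>1$, and put $\varphi(t)=\operatorname{sign}(t)|t|^{q-1}$. The stationarity conditions for $x=x^{(p)}$ are
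$$2^p\varphi(x_u-x_v)=\varphi(x_v)=3^p\big[\varphi(1-x_u)-\varphi(x_u)\big]+\varphi(1-x_u).$$
If $x_u\le\frac12$, the second equality gives $x_v\ge\frac12$. The first then gives $x_u>x_v\ge\frac12$, which is absurd. So $x_u>\frac12$, and the second equality gives $x_v<\frac12$. Thus $e_{uv}$ is cut for every $p>0$, and the cut is never an MSF cut. Here $\bar x_u=\bar x_v=\frac12$, so the condition on ties in case 3 cannot be omitted.

### 5.3 Speed of Convergence

**Theorem 3.** *Assume (A) and let $q>1$. Put $r=\max(1,q-1)$ and $c=\min(q-1,2^{2-q})$. For every $p>0$,*
$$\max_i\big|x^{(p)}_i-\bar x_i\big|\le n\Big(\frac{m\rho^p}{c}\Big)^{1/r}. \tag{4}$$
*For each $q>1$, the rate $\rho^{p/r}$ is attained on some graph.*

The proof, a quantitative form of the discrete maximum principle, is deferred to the Appendix.

## 6 Conclusion

The power watershed energy depends only on differences along edges. A potential can therefore be moved at one level without any change to the energy at the heavier levels. For $q>1$ and under (A), this observation and strict convexity suffice to prove that the minimizers converge to the output of the algorithm. Moving a single set of nodes then gives the link with spanning forests and the rate of convergence. We have not attempted to optimize the dependence of (4) on $n$ and $m$.

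## Appendix

**Proof of Theorem 3.** Write $x=x^{(p)}$, and let $\varphi$ be as in Example 1. Both $x$ and its limit $\bar x$ lie in $[0,1]^V$. For $-1\le b\le a\le1$, we have
$$\varphi(a)-\varphi(b)\ge c\,(a-b)^r . \tag{5}$$
Indeed, if $q\le2$, then $\varphi'(t)=(q-1)|t|^{q-2}\ge q-1$ for $0<|t|\le1$. If $q\ge2$, the integral of $\varphi'$ over an interval of length $\delta$ is least when the interval is centered at $0$, where it equals $2^{2-q}\delta^{q-1}$.

Let $S$ be a nonempty unseeded set, and let $\lambda$ be the weight of $\partial^*S$. The functions $t\mapsto Q_\lambda(\bar x+t\mathbf 1_S)$ and $t\mapsto E_{p,q}(x+t\mathbf 1_S)$ are both minimal at $t=0$. Differentiating gives
$$\sum_{\partial^*S}\varphi(\bar x_i-\bar x_j)=0,\qquad \sum_{\partial S}w_{ij}^p\,\varphi(x_i-x_j)=0 .$$
Divide the second identity by $\lambda^p$ and subtract the first. The edges of $\partial S\setminus\partial^*S$ have weight at most $\rho\lambda$, and $|\varphi|\le1$ on $[-1,1]$. Therefore
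$$\sum_{\partial^*S}\big[\varphi(x_i-x_j)-\varphi(\bar x_i-\bar x_j)\big]\le m\rho^p . \tag{6}$$

Let $0=t_0<t_1<\dots<t_k$, with $k<n$, be the nonnegative values taken by $d=x-\bar x$. For $1\le l\le k$, the set $S=\{i:d_i\ge t_l\}$ is nonempty and unseeded. Every edge of $\partial S$ satisfies
$$(x_i-x_j)-(\bar x_i-\bar x_j)=d_i-d_j\ge t_l-t_{l-1}.$$
Since $\partial^*S$ is nonempty, (5) and (6) give $c\,(t_l-t_{l-1})^r\le m\rho^p$. Summing the gaps $t_l-t_{l-1}$ bounds $\max_i d_i$ by the right side of (4). Exchanging $F$ and $B$ replaces $x$ and $\bar x$ by $1-x$ and $1-\bar x$, and gives the same bound for $-d$.

For optimality, fix $0<\rho<1$ and take a single unseeded node $u$.

- Join $u$ to a foreground seed with weight $1$ and to a background seed with weight $\rho$. Then $(1-x_u)^{q-1}=\rho^p x_u^{q-1}$, so $\bar x_u-x_u\sim\rho^{p/(q-1)}$. This settles $q\ge2$.
- Join $u$ to one seed of each label with weight $1$, and to a second background seed with weight $\rho$. Then $(1-x_u)^{q-1}=(1+\rho^p)x_u^{q-1}$, so $\bar x_u-x_u\sim\rho^p/(4(q-1))$. This settles $1<q\le2$. □
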